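# The oracle property in polynomial time, without linearity or coverage conditions, for predictors with a Gaussian component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse inverse regression methods select the right variables only when their kernel matrix identifies the central subspace. This usually requires linearity, constant variance and coverage conditions. We remove all three for sub-Gaussian predictors that are the sum of an arbitrary random vector and independent Gaussian noise of fixed positive variance. The structural dimension is fixed and unknown. The link is unknown and may be discontinuous; it is either fixed or ranges over a compact family.

Let $q$ of the $p$ predictors be active, let $L=\log\max(p,n)$, and suppose that $qL\le n^\gamma$. We give a polynomial-time procedure that finds the structural dimension and estimates the whole central subspace with error $O_p(\sqrt{qL/n})$. If the nonzero rows of an orthonormal basis exceed a constant multiple of $\sqrt{L/n}$, the procedure selects exactly the active predictors and has the oracle property. The exponent $\gamma>0$, the degree of the running time and the tuning constants depend only on the link family, the noise variance and the sub-Gaussian constant. The main step shows that every link admits one estimating equation that is locally strongly monotone for all such predictor distributions at once.

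## 1. Introduction

Let $y$ be a real response and $x\in\mathbb R^p$ a vector of predictors. The central subspace $\mathcal S_{y|x}$ is the smallest subspace whose projection of $x$ determines the conditional distribution of $y$ given $x$ [Cook (1998)]. Write $d$ for its dimension and $V_0$ for an orthonormal basis. A predictor is *active* if its row of $V_0$ is nonzero. Sparse sufficient dimension reduction aims to recover both the subspace and the set $S$ of the $q$ active predictors.

The standard estimators are sliced inverse regression [SIR; Li (1991)], sliced average variance estimation [SAVE; Cook and Weisberg (1991)] and directional regression [DR; Li and Wang (2007)]. Each solves a generalized eigenvalue problem for a kernel matrix. Chen, Zou and Cook (2010) added a penalty on the rows of the basis, obtaining coordinate-independent sparse estimation (CISE). They proved that some local minimizer of their criterion has the oracle property, provided that $p$ is fixed, $d$ is known and the population kernel identifies the right subspace. They asked whether this remains true when $p>n$, and how the kernel should be chosen.

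Much is now known for $p>n$; see Jiang and Liu (2014), Yu, Dong and Zhu (2016), Lin, Zhao and Liu (2019), Qian, Ding and Cook (2019) and Tan, Shi and Yu (2020). These methods rest on inverse moments, so they retain some of the following conditions:

- *linearity*: $E(x\mid V_0^Tx)$ is linear;
- *constant variance*: $\operatorname{Var}(x\mid V_0^Tx)$ is nonrandom;
- *coverage*: the moments used reveal every direction.

Linearity is usually defended by the theorem of Hall and Li (1993) that it holds approximately for most directions in high dimension. That theorem says nothing about a given sparse direction.

Other methods avoid linearity, including those of Xia (2007), Fukumizu, Bach and Jordan (2009) and Ma and Zhu (2012). Wang, Xu and Zhu (2015) add variable selection for the conditional mean. Their theory relies on regularity of the regression, and it does not provide a polynomial-time algorithm for $p\gg n$.

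Polynomial-time guarantees come mostly from learning theory. Chandrasekaran et al. (2024) use polynomial regression under Gaussian smoothing, with a degree that grows as the target error shrinks. Latourelle-Vigeant and Misiakiewicz (2026) study spherically symmetric designs, and Diakonikolas, Kane and Ma (2026) study log-concave designs. We know of no earlier polynomial-time procedure proved to have the oracle property for $p\gg n$ without the three conditions.

We construct such a procedure for sub-Gaussian predictors that contain an independent Gaussian component. No smoothness of the link is needed. The price is the condition $q\log\max(p,n)\le n^\gamma$, where $\gamma$ may be very small. Like the tuning constants and the degree of the running time, it depends on the link family and on two constants of the design.

The construction has two parts. A kernel matrix built from polynomials of *fixed* degree locates the central subspace to a small constant error. An estimating equation then removes the remaining bias. Because the link may be discontinuous, we cannot use its gradient to build that equation. We show by a separation argument that a suitable equation exists, and we find one by semidefinite programming.

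Section 2.1 gives the assumptions. Sections 2.2 and 2.3 introduce the estimating equation and the kernel, and Section 2.4 gives the algorithm. The main theorems are in Section 2.5, and tuning is discussed in Section 2.6. Section 3 contains examples and Section 4 concludes. Proofs are in the Appendix.

## 2. Theory and methodology

### 2.1. Motivation: the conditions on the predictors revisited

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. The operator norm is $\|\cdot\|$, the largest absolute entry is $|\cdot|_\infty$, and the $L^r$ norm of a random variable is $\|\cdot\|_r$. For a set $R$ of rows, $W_R$ is the matrix $W$ with all other rows set to zero. The distance $D(W,V)$ is the operator norm of the difference between the projections onto the two column spaces. Put $Q=I_p-V_0V_0^T$.

Inverse regression is attractive because it places its structural assumptions on $x$ and asks for no smoothness in $y\mid x$. We keep this feature but change the assumption on $x$.

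**Assumption 1.** There are constants $\sigma,K>0$ such that $x=x^\circ+\sigma g$, where $g\sim N(0,I_p)$ is independent of $x^\circ$, and $E\exp\{(u^Tx)^2/K^2\}\le2$ for every unit vector $u$.

Neither $x^\circ$ nor $g$ is observed, and the law of $x^\circ$ is unknown. The assumption covers every mixture of normal distributions whose means are bounded in norm and whose covariance eigenvalues are bounded above and below. It also covers centered latent variable models in which $x^\circ$ is a Lipschitz function of a standard normal vector. Linearity and constant variance generally fail in these models.

A *link* is a Markov kernel $\pi(\cdot\mid z)$ from $\mathbb R^d$ to $\mathbb R$. Enumerate the rationals as $r_1,r_2,\ldots$ and set
$$
T_l(y)=1\{y\le r_l\},\qquad f_l(z)=\pi\big((-\infty,r_l]\mid z\big).
$$
Call $\pi$ *irreducible* if there is no $v\ne0$ such that $\partial_vf_l=0$, in the sense of distributions, for every $l$. We say that links converge when each $f_l$ converges locally in $L^1$.

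**Assumption 2.** The law of $y$ given $x$ is $\pi(\cdot\mid V_0^Tx)$, where $V_0^TV_0=I_d$ and $\pi$ belongs to a fixed compact family $\Pi$ of irreducible links on $\mathbb R^d$.

Since $x$ has a positive density, irreducibility says exactly that $V_0$ spans the central subspace. The family $\Pi$ may consist of any single irreducible link. Thus Assumption 2 contains no coverage or smoothness condition.

We observe $2n$ independent copies of $(x,y)$ and split them into two halves of size $n$. The quantities $p,q,V_0,\pi$ and the law of $x^\circ$ may vary with $n$, while $d,\Pi,\sigma,K$ are fixed. Set
$$
L=\log\max(p,n),\qquad \tau=\sqrt{L/n}.
$$

### 2.2. A coordinate-independent estimating equation

Let $\mathcal A_m$ be the space of tuples $a=(a_1,\ldots,a_m)$ of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $m$. Its norm is given by $|a|^2=\sum_lE|a_l(Z)|^2$ with $Z\sim N(0,I_d)$. We call $a$ an *instrument* and put $\psi_a(y,z)=\sum_{l\le m}T_l(y)a_l(z)$.

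For a $p\times d$ matrix $W$ of full rank, let $\rho_W$ be the density of $W^Tx$, and define
$$
\Psi_a(W)=E\big[\rho_W(W^Tx)\,\{x-E(x\mid W^Tx)\}\,\psi_a(y,W^Tx)^T\big]. \tag{2.1}
$$
If $W$ is any basis of $\mathcal S_{y|x}$, then $E(\psi_a\mid x)$ is a function of $W^Tx$, and so $\Psi_a(W)=0$. This conditional centering is the device of Ma and Zhu (2012).

The density weight, as in Powell, Stock and Stoker (1989), lets us estimate (2.1) from either half of the sample by a U-statistic:
$$
\Psi_{n,a}(W)=\frac1{n(n-1)}\sum_{i\ne i'}(x_i-x_{i'})\,\psi_a(y_i,W^Tx_i)^T\,\kappa_n\{W^T(x_i-x_{i'})\}. \tag{2.2}
$$
Here $\kappa_n$ is the de la Vallée-Poussin kernel
$$
\kappa_n(t)=\prod_{j=1}^d\frac{\cos\omega t_j-\cos2\omega t_j}{\pi\omega t_j^2},\qquad \omega=\log n .
$$
It satisfies $\int|\kappa_n|\le3^d$. Its Fourier transform takes values in $[0,1]$, equals 1 on $[-\omega,\omega]^d$ and vanishes outside $[-2\omega,2\omega]^d$.

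To solve a sparse estimating equation efficiently, we want its derivative to be a positive quadratic form. For a smooth link, taking $a_l$ close to $-\nabla f_l$ achieves this. The next result needs no derivative of the link.

**Proposition 1.** *There are $m_0$ and $c_0>0$, depending only on $(\Pi,\sigma,K)$, with the following property. For each $\pi\in\Pi$ there is $a^*\in\mathcal A_{m_0}$ with $|a^*|=1$ such that, for every $p$, every $V_0$ and every predictor distribution satisfying Assumptions 1 and 2 with this link,*
$$
\langle\Delta,\nabla\Psi_{a^*}(V_0)\Delta\rangle\ge c_0|Q\Delta|^2\qquad\text{for all }\Delta\in\mathbb R^{p\times d}.
$$

The factor $Q$ is unavoidable, since $\Psi_a$ vanishes at every basis of the central subspace.

### 2.3. An exhaustive kernel matrix

Proposition 1 is local, so we need a starting value. Fix integers $k\ge m$ and a number $\gamma>0$, and put
$$
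s=\lceil n^\gamma\rceil,\qquad \bar s=s^{4k}.
$$
In this subsection $E_n$ is the average over the first half of the sample.

For each $l\le m$, consider minimizing $E_n\{T_l(y)-P(x)\}^2$ over polynomials $P$ of degree at most $k$ whose coefficients have $\ell_1$ norm at most $s^k$. Let $P_l$ be the result of $s^{3k}$ Frank–Wolfe steps started from zero. Each step adds at most one monomial.

Let $A$ be the set of variables appearing in $P_1,\ldots,P_m$, and let $\mathbf b(x)$ list the monomials of degree at most $m$ in those variables. Define
$$
M_n=\sum_{l\le m}G_{nl}^T(\Gamma_n+s^{-2m}I)^{-1}G_{nl},\qquad
\Gamma_n=E_n\,\mathbf b\mathbf b^T,\quad G_{nl}=E_n\,\mathbf b\,\nabla P_l^T. \tag{2.3}
$$

Outer products of the gradients of a fitted function are a familiar tool; see Xia (2007), Diakonikolas et al. (2021) and Zhu et al. (2026). In (2.3), each gradient is first regressed on polynomials of the lower degree $m$. This step makes the error in the gradient small whenever the error in $P_l$ is small, however large $k$ is.

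**Proposition 2.** *Let Assumptions 1 and 2 hold and fix $m\ge m_0$. There is $c_1>0$ with the following property. For every $\varepsilon>0$, all sufficiently large $k$, and all $\gamma$ sufficiently small given $k$, if $qL\le n^\gamma$, then with probability tending to one $M_n$ has at most $\bar s$ nonzero rows and*
$$
V_0^TM_nV_0\succeq c_1I_d,\qquad \|QM_nQ\|\le\varepsilon .
$$

Thus $M_n$ detects every direction of the central subspace. Its bias is small but need not vanish as $n$ grows, so we use it only to start the iteration.

### 2.4. Algorithm

Fix a step size $0<\eta\le1$. Let $\mathcal T$ act on each row $w$ of a matrix by
$$
\mathcal T(w)=\min\{|w|,\ (1+\eta^2)(|w|-\tau)_+\}\,\frac{w}{|w|},\qquad \mathcal T(0)=0 .
$$
Let $\mathcal K$ keep the $\bar s$ rows of largest norm and set the others to zero.

**Step 1.** From the first half of the sample, compute $M_n$. Let $\hat d$ be the number of its eigenvalues that exceed $\eta$, and let $W_0$ hold the corresponding orthonormal eigenvectors. Using $\hat d$ in place of $d$ from now on, put
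$$
F_{n,a}(W)=\Psi_{n,a}(W)+W_0(W_0^TW-I).
$$
The second term singles out one basis of each subspace.

**Step 2.** Again from the first half, solve to within $1/n$ the semidefinite program
$$
\max_{a,\,J}\ \lambda_{\min}(J)\quad\text{subject to}\quad a\in\mathcal A_m,\ \ |a|\le1,\ \ J=J^T,\ \ |J-\operatorname{sym}\nabla F_{n,a}(W_0)|_\infty\le n^{-1/3}. \tag{2.4}
$$
Here the derivative is viewed as a $p\hat d\times p\hat d$ matrix, and $\operatorname{sym}$ denotes its symmetric part. Call the chosen instrument $\hat a$.

**Step 3.** Let $F_n$ be $F_{n,\hat a}$ computed from the second half. For $t=0,\ldots,n-1$, set
$$
W_{t+1}=\mathcal K\,\mathcal T\{W_t-\eta F_n(W_t)\}. \tag{2.5}
$$
Return $\tilde W=W_n$ and the set $\hat S$ of its nonzero rows.

For fixed tuning constants, the number of arithmetic operations is polynomial in $n$ and $p$. Step 1 scans at most $(p+1)^k$ monomials per iteration, and (2.4) is a convex program of polynomial size.

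Step 3 is closely related to CISE. If we ignore $\mathcal K$, each nonzero row $w_j$ of a fixed point satisfies
$$
F_n(W)_j+\theta_j\frac{w_j}{|w_j|}=0,\qquad \theta_j=\frac1\eta\Big(\tau-\frac{\eta^2|w_j|}{1+\eta^2}\Big)_+ .
$$
The second term is the gradient of the CISE penalty $\sum_j\theta_j|w_j|$, with the minimax concave weights of Zhang (2010). We follow Loh and Wainwright (2017) in using weak concavity to obtain exact selection, and Jain, Tewari and Kar (2014) in truncating well above the true sparsity.

### 2.5. Oracle property

The tuning constants are fixed in the order
$$
m\ge m_0,\qquad \eta\le\eta_0(m),\qquad k\ge k_0(m,\eta),\qquad \gamma\le\gamma_0(m,k). \tag{2.6}
$$
The theorems assert that positive thresholds $m_0,\eta_0,k_0,\gamma_0$ exist for which the conclusions hold. Apart from the arguments shown, the thresholds depend only on $(\Pi,\sigma,K)$.

The first theorem needs no lower bound on the nonzero rows of $V_0$.

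**Theorem 1.** *Let Assumptions 1 and 2 and (2.6) hold, and suppose that $qL\le n^\gamma$. Then, with probability tending to one, $\hat d=d$ and*
$$
D(\tilde W,V_0)\le C\sqrt{qL/n},
$$
*where $C$ depends only on $(\Pi,\sigma,K,m,\eta)$.*

Let $W_*=V_0(W_0^TV_0)^{-1}$. This is the basis of $\mathcal S_{y|x}$ that satisfies $W_0^TW_*=I_d$. Define the oracle estimator $\hat W_O$ as the solution near $W_0$ of the unpenalized equations
$$
F_n(W)_S=0,\qquad W=W_S .
$$
The proof shows that, with probability tending to one, this solution exists and is unique in a ball of fixed radius about $W_0$.

**Theorem 2.** *In addition to the conditions of Theorem 1, suppose that every nonzero row of $V_0$ has norm at least $3\eta^{-2}\sqrt{L/n}$. Then:*

(i) $\Pr(\hat S=S)\to1$.

(ii) *For some $c>0$, $|\tilde W-\hat W_O|\le e^{-cn}$ with probability tending to one.*

(iii) $D(\tilde W,V_0)=O_p(\sqrt{q/n})$, *and*
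$$
\Big|\tilde W-W_*-\frac1n\sum_{i=1}^n\xi_i\Big|=o_p(n^{-1/2}).
$$
*Given the first half of the sample, the matrices $\xi_i$ are independent, identically distributed and centered, and $\|\langle U,\xi_i\rangle\|_3\le C|U|$ for every $U$.*

Part (iii) and Lyapunov's theorem give asymptotic normality of each standardized contrast $\langle U,\tilde W-W_*\rangle$ with $|U|=1$, provided the variance of $\langle U,\xi_i\rangle$ stays away from zero.

The estimator $\hat W_O$ still involves the inactive predictors through $W_0$ and $\hat a$. Refitting removes this dependence. By part (i), any estimator computed from the predictors in $\hat S$ equals, with probability tending to one, the same estimator computed from the active predictors alone. This gives the exact oracle property in the sense of Chen, Zou and Cook (2010).

When $p\ge n$, the rate in Theorem 1 and the signal strength in Theorem 2 have the orders of the lower bounds for the Gaussian linear model [Raskutti, Wainwright and Yu (2011); Wainwright (2009)]. Within the range $qL\le n^\gamma$, the unknown link and the unknown design therefore affect these two quantities only through constants.

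### 2.6. Choice of tuning parameters

Each constant in (2.6) has one role. The order $m$ must be large enough for Proposition 1. The step $\eta$ must make (2.5) a contraction and lie below the $d$th eigenvalue of $M_n$. The degree $k$ must place $W_0$ in the region of contraction. Since that region has a fixed radius, $k$ does not grow with the final accuracy, and this is why the running time is polynomial.

Our value of $m_0$ comes from a compactness argument and is not explicit. We do not give a data-driven rule for the tuning constants.

There is evidence that $\gamma$ must depend on the link, even for standard normal predictors. Damian et al. (2024) exhibit links of arbitrarily large generative exponent $k^*$. For such links, Chen et al. (2026) prove a statistical query lower bound of roughly $q^{k^*}$ observations in the sparse regime.

## 3. Examples

In each example Assumptions 1 and 2 hold. The theorems therefore apply under their conditions on tuning, dimension and signal strength.

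**Example 1.** Let $u,g_1,\ldots,g_p$ be independent standard normal variables. Put
$$
x_1=u+g_1,\qquad x_2=\cos u+g_2,\qquad x_j=g_j\ \ (j\ge3),\qquad y=x_1^2 .
$$
Only $x_1$ is active. The covariance matrix is diagonal, $E(x_1\mid y)=0$, and $E(x_2\mid y)=e^{-1/4}\cos(\sqrt y/2)$. The only population SIR direction is thus the inactive coordinate $x_2$. Our procedure selects $x_1$ alone with probability tending to one.

**Example 2.** Let $x$ be standard normal, $z=V_0^Tx\in\mathbb R^3$ and $y=\operatorname{sign}(z_1z_2z_3)$. The first two conditional moments of $x$ do not depend on $y$, so the SIR, SAVE and DR kernels all vanish. The link is also discontinuous. Our procedure recovers all three directions.

**Example 3.** Let $x$ have any law allowed by Assumption 1. Let $y$ indicate whether $V_0^Tx$ lies in an unknown convex body, which is nested between two fixed balls in $\mathbb R^d$. These links are irreducible, and Blaschke's selection theorem shows that they form a compact family. One choice of tuning constants therefore serves this whole infinite-dimensional class.

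## 4. Discussion

For predictors with a Gaussian component, the results answer two questions of Chen, Zou and Cook (2010). A row-penalized estimator keeps the oracle property when $\log p$ grows as a small power of $n$. The choice of a kernel can be replaced by the choice of an instrument, which (2.4) makes from the data. The guarantee applies to the output of a specified algorithm.

Several limitations remain. Assumption 1 excludes discrete predictors and bounds the condition number of the covariance matrix. The exponents are not optimized, and we make no claim that the procedure is practical as stated. The instrument is chosen for monotonicity, and we do not claim semiparametric efficiency. It would be valuable to find the best exponent $\gamma$ for a given link and to choose the tuning constants adaptively.

## Appendix

The letters $C,c$ denote positive constants that depend only on $(\Pi,\sigma,K)$ and, once it has been chosen, on $m$. The letter $b$ denotes an exponent that depends only on $(d,m,k)$. All three may change from line to line. Since $s\to\infty$, constant factors depending on $k$ can be absorbed into $s^b$. Only finitely many exponents occur, and we take $\gamma_0$ so small that each $s^b\le n^{1/12}$ for large $n$. Note that $q$, $L$ and $\log n$ are at most $s$.

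Let $\varphi$ be the $N(0,\sigma^2I_d)$ density, $z^\circ=V_0^Tx^\circ$, and $\rho=\rho_{V_0}$. Thus $\rho(z)=E\varphi(z-z^\circ)$. Jensen's and Hölder's inequalities give $E\exp\{|z^\circ|^2/(dK^2)\}\le2$. Hence, for every multi-index $\alpha$,
$$
\|\partial^\alpha\varphi(z-z^\circ)\|_2\le C_\alpha e^{-c|z|^2},\qquad \rho(z)\ge c\,e^{-C|z|^2}. \tag{A.1}
$$
For the first bound, use $|\partial^\alpha\varphi(t)|\le C_\alpha e^{-|t|^2/(4\sigma^2)}$ and split according to whether $|z^\circ|\le|z|/2$. For the second, use $\Pr(|z^\circ|\le C)\ge1/2$.

Let $\mathcal H$ be the set of pairs $(H,\Theta)$ with the following properties. The matrix $\Theta$ is $d\times d$, positive semidefinite and of trace one. The function $H$ is smooth on $\mathbb R^d$, with symmetric $d\times d$ values. For all $v,z,\alpha$,
$$
v^TH(z)v\ge c\,e^{-C|z|^2}\,v^T\Theta v,\qquad |v^T\partial^\alpha H(z)v|\le C_\alpha e^{-c|z|^2}\,v^T\Theta v . \tag{A.2}
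$$
We fix the constants in (A.2), depending only on $(d,\sigma,K)$, so that $\mathcal H$ contains the following two kinds of pairs for every design satisfying Assumption 1.

The first kind is $(\rho\,vv^T,vv^T)$ with $|v|=1$. These pairs satisfy (A.2) by (A.1).

For the second kind, let $V_0^T\Delta=0$ and $|\Delta|=1$, and put $w=\Delta^Tx$. Let $(z^{\circ\prime},w')$ be an independent copy of $(z^\circ,w)$, and set
$$
H_\Delta(z)=\tfrac12E\big[\varphi(z-z^\circ)\,\varphi(z-z^{\circ\prime})\,(w-w')(w-w')^T\big],\qquad \Theta=\Delta^T\Delta . \tag{A.3}
$$
The independent Gaussian part of $w-w'$ gives $H_\Delta\succeq\sigma^2\rho^2\Theta$. The upper bounds follow from (A.1), the Cauchy–Schwarz inequality and $\|\{v^T(w-w')\}^2\|_2\le C|\Delta v|^2$.

For an instrument $a$, define
$$
\Lambda_a(H)=\sum_l\int f_l\operatorname{div}(Ha_l)\,dz .
$$

**Lemma 1.** *There are $m_0$ and $c_0>0$ such that, for each $\pi\in\Pi$, some $a^*\in\mathcal A_{m_0}$ with $|a^*|=1$ satisfies $\Lambda_{a^*}(H)\ge c_0$ for all $(H,\Theta)\in\mathcal H$.*

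*Proof.* The constraints (A.2) are linear inequalities in $(H,\Theta)$, so $\mathcal H$ is convex. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence of all derivatives. Each $\Lambda_a$ is linear, and it is continuous on $\mathcal H$ by dominated convergence.

Fix $\pi$ and $(H,\Theta)\in\mathcal H$. We claim that $\Lambda_a(H)\ne0$ for some instrument $a$ of some order. Suppose not. Then, for every $l$, the functional
$$
\ell_l(h)=\int f_l\operatorname{div}(Hh)\,dz
$$
vanishes on all polynomial vector fields $h$. For fixed $v$, the function $t\mapsto\ell_l(ve^{it^Tz})$ is entire, because $H$ and its first derivatives have Gaussian decay. Its Taylor coefficients at zero vanish, so it is identically zero. By Fourier inversion, $\ell_l$ vanishes on all smooth compactly supported fields.

By (A.2), $H(z)$ has the same null space as $\Theta$ at every $z$. Its pseudoinverse $H(z)^+$ is therefore smooth in $z$. Choose $v\ne0$ in the range of $\Theta$. For a scalar test function $\chi$, the field $h=\chi H^+v$ satisfies $Hh=\chi v$. Hence $\int f_l\,\partial_v\chi=0$ for all $l$ and $\chi$. This contradicts irreducibility and proves the claim.

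Let $\mathcal L_m(H)\in\mathcal A_m$ be the vector representing the linear functional $a\mapsto\Lambda_a(H)$ on $\mathcal A_m$. The open sets $\{\mathcal L_m\ne0\}$ increase with $m$ and cover $\mathcal H$. By compactness, one of them is all of $\mathcal H$. For that $m$, the set $\mathcal L_m(\mathcal H)$ is compact and convex and does not contain zero. Let $a^\circ$ be its point of least norm. Then $a^*=a^\circ/|a^\circ|$ satisfies $\Lambda_{a^*}\ge|a^\circ|$ on $\mathcal H$.

Finally, the functions $\operatorname{div}(Ha_l^*)$ have a common bounded integrable envelope over $\mathcal H$, and $0\le f_l\le1$. So the same $a^*$ gives the lower bound $|a^\circ|/2$ for all links in a neighborhood of $\pi$. A finite subcover of $\Pi$ yields common values of $m_0$ and $c_0$. ∎

**Lemma 2.** *Let $a\in\mathcal A_m$ with $|a|\le1$, and let the singular values of $W$ lie in $[1/4,4]$. Then $\Psi_a$ is twice continuously differentiable at $W$, and*
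$$
\|\nabla\Psi_a(W)\|+\|\nabla^2\Psi_a(W)\|\le C,
$$
$$
|E\Psi_{n,a}(W)-\Psi_a(W)|+\|E\nabla\Psi_{n,a}(W)-\nabla\Psi_a(W)\|\le C/n .
$$

*Proof.* Let $x'$ be an independent copy of $x$. Its characteristic function is that of $x^\circ$ multiplied by $e^{-\sigma^2|u|^2/2}$. Differentiating this product gives, for $j\le3$,
$$
\Big|E\Big[e^{-iu^Tx'}\prod_{h\le j}u_h^Tx'\Big]\Big|\le C(1+|u|)^je^{-\sigma^2|u|^2/2}\prod_{h\le j}|u_h| . \tag{A.4}
$$
We may therefore apply Fourier inversion to $\rho_W(z)$ and to $\rho_W(z)E(x\mid W^Tx=z)$. For $|U|=1$, this gives
$$
\langle U,\Psi_a(W)\rangle=(2\pi)^{-d}\int I(t,W)\,dt,
$$
where
$$
I(t,W)=E\big[(x-x')^TU\psi_a(y,W^Tx)\,e^{it^TW^T(x-x')}\big].
$$
The same formula, with the Fourier transform of $\kappa_n$ inserted in the integral, represents $\langle U,E\Psi_{n,a}(W)\rangle$.

Differentiate $I$ at most twice in $W$, in directions of unit norm. The result is a sum of boundedly many terms, each of which factors into an expectation over $(x,y)$ and one over $x'$. The first factor is at most $C(1+|t|)^2$ by sub-Gaussianity. The second is bounded by (A.4) with $u=Wt$ and $|u_h|\le1+|t|$. Since $|t|/4\le|Wt|\le4|t|$, the function $I$ and its first two derivatives are at most $Ce^{-c|t|^2}$.

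Integration proves the first assertion. The two integrands agree for $|t|_\infty\le\log n$, which proves the second. ∎

**Proof of Proposition 1.** The function $\Psi_a$ vanishes at every basis of $\mathcal S_{y|x}$, so $\nabla\Psi_a(V_0)\Delta=\nabla\Psi_a(V_0)Q\Delta$. Differentiating the identity $W^T\Psi_a(W)=0$ at $V_0$ gives $V_0^T\{\nabla\Psi_a(V_0)\Delta\}=0$. It therefore suffices to treat $\Delta$ with $V_0^T\Delta=0$ and $|\Delta|=1$.

Use the notation of (A.3), and put $\delta=w-w'$ and $W=V_0+t\Delta$. The vector $V_0^Tg$ is independent of $(z^\circ,w)$. Hence
$$
\rho_W(v)=E\varphi(v-z^{\circ\prime}-tw'),\qquad \rho_W(v)\,E(w\mid W^Tx=v)=E\{w'\varphi(v-z^{\circ\prime}-tw')\}.
$$
Insert these expressions into (2.1) and replace $T_l(y)$ by $f_l(V_0^Tx)$. Then integrate over $z=V_0^Tx$, whose density given $(z^\circ,w)$ is $\varphi(z-z^\circ)$. We obtain
$$
\langle\Delta,\Psi_a(V_0+t\Delta)\rangle=\sum_l\int f_l(z)\,E\big[\varphi(z-z^\circ)\,\varphi(z+t\delta-z^{\circ\prime})\,\delta^Ta_l(z+tw)\big]\,dz .
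$$

The parameter $t$ now appears only in smooth factors, and we may differentiate under the integral. Write $\varphi_1=\varphi(z-z^\circ)$ and $\varphi_2=\varphi(z-z^{\circ\prime})$. At $t=0$, the derivative of the expectation is
$$
E\big[\varphi_1\varphi_2\,\delta^T\partial_wa_l+\varphi_1(\partial_\delta\varphi_2)\,\delta^Ta_l\big].
$$
Exchange the two independent copies, which changes the sign of $\delta$, and average the two expressions. The result is
$$
\tfrac12E\big[\partial_\delta\{\varphi_1\varphi_2\,\delta^Ta_l\}\big]=\operatorname{div}(H_\Delta a_l).
$$
Thus $\langle\Delta,\nabla\Psi_a(V_0)\Delta\rangle=\Lambda_a(H_\Delta)$, and Lemma 1 completes the proof. ∎

We next control the sampling errors. Let $\mathcal W$ be the set of $p\times d$ matrices with singular values in $[1/2,2]$. In the following lemma, $E_n$ and $\Psi_{n,a}$ refer to either half of the sample.

**Lemma 3.** *Suppose that $qL\le n^\gamma$ and $\gamma\le\gamma_0$.*

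(i) *With probability tending to one, $|(E_n-E)x^\alpha|$ and $|(E_n-E)T_l(y)x^\alpha|$ are at most $n^{-1/3}$ for all monomials $x^\alpha$ of degree at most $2k$ and all $l\le m$.*

(ii) *With probability tending to one, $|\nabla\Psi_{n,a}(W)-\nabla\Psi_a(W)|_\infty\le n^{-1/3}$ for all $a\in\mathcal A_m$ with $|a|\le1$ and all $W\in\mathcal W$ with at most $3\bar s$ nonzero rows.*

(iii) *Fix such an $a$ and a basis $W\in\mathcal W$ of $\mathcal S_{y|x}$. There is a centered matrix $\zeta=\zeta(x,y)$ with $\|\langle U,\zeta\rangle\|_3\le C|U|$ for all $U$. For any fixed collection of at most $3pd$ matrices $U$, with probability tending to one uniformly in these choices,*
$$
|\langle U,E_n\zeta\rangle|\le C\tau|U|,\qquad |\langle U,\Psi_{n,a}(W)-E_n\zeta\rangle|\le s^b|U|/n .
$$

*Proof.* Consider a scalar U-statistic of order two with kernel $h$. Its Hoeffding decomposition is $Eh+E_n\zeta+\mathrm{Rem}$, where $\zeta$ is the sum of the two centered conditional expectations of $h$. In particular, $\|\zeta\|_r\le4\|h\|_r$. For $r\ge\max(2,\log n)$,
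$$
\|E_n\zeta\|_r\le C\Big\{\sqrt{\frac rn}\,\|\zeta\|_2+\frac rn\|\zeta\|_r\Big\},\qquad \|\mathrm{Rem}\|_r\le\frac{Cr}{n}\|h\|_r . \tag{A.5}
$$
The first bound is Rosenthal's inequality with the constants of Pinelis (1994). For the second, use the martingale inequality $\|\sum d_i\|_r^2\le(r-1)\sum\|d_i\|_r^2$ of Rio (2009). Apply it to the outer sum over the larger index, and then conditionally to the inner sum. We also use the fact that a random variable exceeds $e$ times its $L^r$ norm with probability at most $e^{-r}$.

(i) There are at most $(m+1)(p+1)^{2k}$ averages. Take $r=(2k+1)L$. Each summand has $L^r$ norm at most $s^b$. By (A.5) and a union bound, all deviations are at most $s^bn^{-1/2}$.

(ii) By linearity, it suffices to treat the members of an orthonormal basis of $\mathcal A_m$. For each support, take a $1/n$-net of the matrices in $\mathcal W$ with that support. The nets contain at most $e^{C\bar sL}$ points in total.

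Derivatives of $\kappa_n$ up to order two are bounded by $C(\log n)^{d+2}$. For $r=C'\bar sL$, each entry of $\nabla\Psi_{n,a}(W)$ is thus a U-statistic whose kernel has $L^r$ norm at most $s^b$. With $C'$ large, (A.5) and a union bound show that all entries at all net points are within $s^bn^{-1/2}$ of their means.

With probability tending to one, all observed predictor values are at most $s$ in absolute value. On this event, each entry is $s^b$-Lipschitz in $W$ on each support, for $\|W\|\le2$. Lemma 2 controls the bias and the variation of the population derivative. The total error is $O(s^bn^{-1/2})=o(n^{-1/3})$.

(iii) Let $\zeta$ be the linear term in the Hoeffding decomposition of (2.2), and let $|U|=1$. The kernel of $\langle U,\Psi_{n,a}(W)\rangle$ is a sum of boundedly many terms
$$
h_1(x,y)\,h_2(x')\,\kappa_n\{W^T(x-x')\},\qquad \|h_1\|_6+\|h_2\|_6\le C.
$$
The conditional expectation of $|\kappa_n\{W^T(x-x')\}|$ given either observation is at most $3^d\sup\rho_W\le C$. By Schur's test, integration against this kernel is a bounded operator on $L^6$. Hölder's inequality then gives $\|\langle U,\zeta\rangle\|_3\le C$.

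Now apply (A.5) with $r=3L$, for which the kernel has $L^r$ norm at most $s^b$, and take a union bound. The mean of the U-statistic is $O(1/n)$ by Lemma 2, because $\Psi_a(W)=0$. ∎

**Proof of Proposition 2.** Work on the event of Lemma 3(i). In population expectations, $P_l$ and $A$ are held fixed. Write $f_l$ also for $f_l(V_0^Tx)$. For large $n$ we have $|A|\le kms^{3k}\le\bar s$, which gives the assertion about rows.

*The fitted polynomials.* Fix $\delta\in(0,1)$. By (A.1), $\rho(z)\le Ce^{-c|z|^2}$, and polynomials are dense in $L^2(e^{-c|z|^2}dz)$. Since $\Pi$ is compact, there is a finite list of polynomials on $\mathbb R^d$ with the following property: for every link, design and $l\le m$, some member $P^*$ satisfies $\|P^*(V_0^Tx)-f_l\|_2\le\delta/2$. Let $k$ be at least the largest degree in the list.

Each column of $V_0$ has $\ell_1$ norm at most $\sqrt q$. The coefficients of $P^*(V_0^Tx)$ therefore have $\ell_1$ norm $O(q^{k/2})\le s^k$, so this polynomial is feasible.

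After $t$ steps, the Frank–Wolfe optimization error is at most $16s^{2k}\max_\alpha E_n(x^\alpha)^2/(t+2)$, the maximum being over monomials of degree at most $k$ [Jaggi (2013), Theorem 1]. This is $o(1)$ for $t=s^{3k}$. On the feasible set, the empirical and population losses differ by at most $(1+s^k)^2n^{-1/3}=o(1)$. The population loss equals $\|P-f_l\|_2^2$ plus a constant. Hence, for large $n$,
$$
\|P_l-f_l\|_2\le\delta . \tag{A.6}
$$

Let $M$ be (2.3) with $E$ in place of $E_n$. The nonzero blocks of the matrices in (2.3) have dimensions and entries at most $s^b$, and the inverses have norm at most $s^{2m}$. Thus $\|M_n-M\|\le s^bn^{-1/3}=o(1)$. Moreover,
$$
u^TMu=\sum_{l\le m}\sup_B\frac{(E[B\,\partial_uP_l])^2}{EB^2+s^{-2m}|\operatorname{coef}B|^2}, \tag{A.7}
$$
where $B$ ranges over nonzero polynomials of degree at most $m$ in the variables of $A$.

*Integration by parts.* For any polynomial $B(x)$ of degree at most $m$, put
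$$
\partial_u^*B=\sigma^{-1}(u^Tg)B-\partial_uB .
$$
Condition on $x^\circ$ and let $|u|=1$. The operator $\sigma\partial_u^*$ sends the $j$th orthonormal Hermite polynomial in $u^Tg$ to $\sqrt{j+1}$ times the next one. Together with Gaussian integration by parts, this gives, for every $u$,
$$
E[B\,\partial_uP_l]=E[P_l\,\partial_u^*B],\qquad \|\partial_u^*B\|_2\le\sigma^{-1}\sqrt{m+1}\,|u|\,\|B\|_2 . \tag{A.8}
$$
Combining this with (A.6),
$$
\big|E[B\,\partial_uP_l]-E[f_l\,\partial_u^*B]\big|\le C\delta\,|u|\,\|B\|_2 . \tag{A.9}
$$
The constant here does not depend on $k$.

*Upper bound.* If $V_0^Tu=0$, then $f_l$ does not involve $u^Tg$. Integrating over that coordinate gives $E[f_l\,\partial_u^*B]=0$. By (A.7) and (A.9), $\|QMQ\|\le C\delta^2$.

*Lower bound.* Let $V_0^Tu\ne0$. Put $v=V_0^Tu/|V_0^Tu|$ and $B_l=v^Ta_l^*(V_0^Tx)$. The expression $E[f_l\,\partial_u^*B_l]$ is linear in $u$, and we have just seen that it depends only on $V_0^Tu$. Integrating against the conditional density $\varphi(z-z^\circ)$ gives
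$$
\sum_lE[f_l\,\partial_u^*B_l]=-|V_0^Tu|\sum_l\int f_l\,\partial_v(\rho\,v^Ta_l^*)\,dz=-|V_0^Tu|\,\Lambda_{a^*}(\rho\,vv^T).
$$
Lemma 1 and (A.9) now yield
$$
\Big|\sum_lE[B_l\,\partial_uP_l]\Big|\ge c_0|V_0^Tu|-C\delta|u| . \tag{A.10}
$$

If $u$ is supported outside $A$, the left side of (A.10) is zero. Hence $\|V_0-(V_0)_A\|\le C\delta$. The polynomials $\tilde B_l=v^Ta_l^*\{(V_0)_A^Tx\}$ involve only the variables of $A$, and sub-Gaussianity gives $\|\tilde B_l-B_l\|_2\le C\delta$.

Now take $u=V_0v$ with $|v|=1$. By (A.8) and $\|P_l\|_2\le2$, replacing $B_l$ by $\tilde B_l$ changes the left side of (A.10) by at most $C\delta$. For small $\delta$, it remains at least $c_0/2$. The denominators in (A.7) for the $\tilde B_l$ are at most $C+Cq^ms^{-2m}\le C$. Therefore $u^TMu\ge2c_1$, where $c_1>0$ does not depend on $\delta$ or $k$. Choosing $\delta$ so that also $C\delta^2\le\varepsilon/2$ completes the proof. ∎

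**Proof of Theorem 1.** Work on the events of Proposition 2 and of Lemma 3(ii) for both halves.

*The starting value.* Take $\eta<c_1$ and $\varepsilon<\eta$. By Proposition 2 and the minimax principle, $\lambda_d(M_n)\ge c_1$ and $\lambda_{d+1}(M_n)\le\varepsilon$. Hence $\hat d=d$.

Since $M_n\succeq c_1W_0W_0^T$, we have $|QW_0|^2\le d\varepsilon/c_1$. So there is an orthogonal matrix $O$ such that $V=V_0O$ satisfies
$$
|W_0-V|\le\varepsilon':=\sqrt{2d\varepsilon/c_1}.
$$
We can make $\varepsilon'$ as small as needed by increasing $k_0$. The matrix $W_0$ has at most $\bar s$ nonzero rows.

*The chosen instrument.* Let $F_a(W)=\Psi_a(W)+W_0(W_0^TW-I_d)$ and $c_2=\min(c_0,1)$. The rotated instrument $a_l(z)=O^Ta_l^*(Oz)$ has norm one and satisfies $\Psi_a(WO)=\Psi_{a^*}(W)O$. By Proposition 1 and Lemma 2,
$$
\langle\Delta,\nabla F_a(W_0)\Delta\rangle\ge c_0|Q\Delta|^2+|V^T\Delta|^2-C\varepsilon'|\Delta|^2\ge(c_2-C\varepsilon')|\Delta|^2 .
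$$
By Lemma 3(ii), the pair $(a,\operatorname{sym}\nabla F_a(W_0))$ is feasible in (2.4). The computed solution $(\hat a,\hat J)$ therefore has $\lambda_{\min}(\hat J)\ge c_2-C\varepsilon'-1/n$.

Write $F=F_{\hat a}$. Then $|\hat J-\operatorname{sym}\nabla F(W_0)|_\infty\le2n^{-1/3}$. On a block indexed by at most $3\bar s$ rows of $W$, entrywise errors of this order have operator norm $o(1)$.

Apply Lemma 2, and Lemma 3(ii) for the second half. For small $\varepsilon'$, they give a radius $r_0\in(0,1/4]$, depending only on $(\Pi,\sigma,K,m)$, with the following property. Let $\mathcal B=\{W:|W-W_0|\le r_0\}$. If $W\in\mathcal B$ and $\Delta$ are both supported on a set $R$ of at most $3\bar s$ rows, then
$$
\langle\Delta,\nabla F_n(W)\Delta\rangle\ge\tfrac12c_2|\Delta|^2,\qquad |\{\nabla F_n(W)\Delta\}_R|\le C|\Delta| . \tag{A.11}
$$
The same bounds hold for $F$.

*Contraction.* Let $W,W'\in\mathcal B$ be supported on $R$. Integrating (A.11) along the segment between them gives
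$$
\big|\{W-W'-\eta F_n(W)+\eta F_n(W')\}_R\big|^2\le(1-\eta c_2+C\eta^2)\,|W-W'|^2 . \tag{A.12}
$$
The map $\mathcal T$ is $(1+\eta^2)$-Lipschitz on each row. Put $\Phi(W)=\mathcal T\{W-\eta F_n(W)\}$. For $\eta_0$ small enough,
$$
|\{\Phi(W)-\Phi(W')\}_R|\le(1-\eta c_2/4)\,|W-W'| . \tag{A.13}
$$

Next consider the truncation. Let $Z$ be any matrix, let $R'$ be the set of rows that $\mathcal K$ keeps, and let $W'$ be supported on $S$. Then
$$
\mathcal KZ-W'=(Z-W')_{R'\cup S}-Z_{S\setminus R'} .
$$
If any row is dropped, at least $\bar s-q$ kept rows lie outside $S$, and each is at least as long as every dropped row. Hence
$$
|\mathcal KZ-W'|\le\Big(1+\sqrt{\frac q{\bar s-q}}\Big)\,|(Z-W')_{R'\cup S}| ,
$$
and the factor in front tends to one.

Take $Z=\Phi(W_t)$, and apply (A.13) with $R$ equal to the union of $R'$, $S$ and the support of $W_t$. If $W_t,W'\in\mathcal B$ and $W'=W'_S$, then for large $n$
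$$
|W_{t+1}-W'|\le(1-\eta c_2/8)\,|W_t-W'|+2|\Phi(W')-W'| . \tag{A.14}
$$

*Conclusion.* For small $\varepsilon'$, we have $|W_*-W_0|\le C\varepsilon'\le r_0/4$. Also $F_n(W_*)=\Psi_{n,\hat a}(W_*)$. Apply Lemma 3(iii), conditionally on the first half, to the $pd$ coordinate functionals. With probability tending to one, every row of $F_n(W_*)$ has norm at most $C\tau$.

Take $\eta_0\le1/(2C)$. Then $\Phi(W_*)$ vanishes outside $S$. Since $\mathcal T$ moves each row by at most $\tau$, we get $|\Phi(W_*)-W_*|\le2\tau\sqrt q=o(1)$. By induction in (A.14), all iterates stay in $\mathcal B$ and
$$
|W_t-W_*|\le(1-\eta c_2/8)^t\,\frac{r_0}4+\frac{32\,\tau\sqrt q}{\eta c_2}.
$$
The singular values of $W_*$ are at least one, so $D(\tilde W,V_0)\le|\tilde W-W_*|$. Setting $t=n$ proves the theorem. ∎

**Proof of Theorem 2.** We continue on the same events.

*The oracle estimator.* By (A.12), the map $W\mapsto\{W-\eta F_n(W)\}_S$ contracts distances by the factor $1-\eta c_2/4$ among the matrices in $\mathcal B$ supported on $S$. It moves $W_*$ by at most $C\eta\tau\sqrt q$. It therefore maps a ball of radius $C\tau\sqrt q$ about $W_*$ into itself. Thus $\hat W_O$ exists, is unique in $\mathcal B$, and satisfies $|\hat W_O-W_*|\le C\tau\sqrt q$.

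Let $J=\nabla F(W_*)$, and let $J_S$ be its compression to matrices supported on $S$. Both are determined by the first half of the sample. Lemma 2 and (A.11) give $\|J\|\le C$ and $\|J_S^{-1}\|\le2/c_2$.

Let $\zeta$ be as in Lemma 3(iii) for the pair $(\hat a,W_*)$, and let $E_n$ average over the second half. By Lemmas 2 and 3,
$$
\big|F_n(\hat W_O)-E_n\zeta-J(\hat W_O-W_*)\big|_\infty\le\frac{s^b}n+Cn^{-1/3}q\tau+Cq\tau^2\le s^bn^{-5/6}.
$$
Since $F_n(\hat W_O)_S=0$, it follows that
$$
\big|\hat W_O-W_*+J_S^{-1}E_n\zeta_S\big|\le s^bn^{-5/6}, \tag{A.15}
$$
$$
\big|F_n(\hat W_O)-E_n\zeta+JJ_S^{-1}E_n\zeta_S\big|_\infty\le s^bn^{-5/6}. \tag{A.16}
$$
Both right sides are $o(n^{-1/2})$.

Every entry of $J_S^{-1}E_n\zeta_S$ and of $E_n\zeta-JJ_S^{-1}E_n\zeta_S$ has the form $\langle U,E_n\zeta\rangle$, where $|U|\le C$ and $U$ is determined by the first half. By Lemma 3(iii), with probability tending to one, every row of $\hat W_O-W_*$ and of $F_n(\hat W_O)$ has norm at most $C\tau$. This constant does not depend on $\eta$ or $k$, so we may assume that $\eta_0\le1/(2C)$.

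*Parts (i) and (ii).* Since $\|W_0^TV_0\|\le1$, each row of $W_*$ is at least as long as the corresponding row of $V_0$. The active rows of $\hat W_O$ therefore have norm at least
$$
3\eta^{-2}\tau-C\tau\ge(1+\eta^{-2})\tau .
$$
The map $\mathcal T$ is the identity on rows of this size. Outside $S$, the rows of $\hat W_O-\eta F_n(\hat W_O)$ have norm at most $\tau/2$, so $\mathcal T$ sends them to zero. Thus $\Phi(\hat W_O)=\hat W_O$, and (A.14) gives
$$
|W_t-\hat W_O|\le(1-\eta c_2/8)^t\,r_0 .
$$
This proves (ii), and it shows that the active rows of $\tilde W$ are nonzero.

By Lemmas 2 and 3(ii), the entries of $\nabla F_n$ are bounded on the segment from $W_{n-1}$ to $\hat W_O$. Hence the rows of $W_{n-1}-\eta F_n(W_{n-1})$ outside $S$ have norm at most $\tau/2+s^b(1-\eta c_2/8)^{n-1}<\tau$. They are set to zero in $\tilde W$, which proves (i).

*Part (iii).* Put $\xi_i=-J_S^{-1}\zeta(x_i,y_i)_S$ for the observations in the second half. The expansion follows from (A.15) and part (ii), and the moment bound follows from Lemma 3(iii). Each $\xi_i$ has at most $qd$ nonzero entries, all with bounded conditional variance. So $|n^{-1}\sum_i\xi_i|=O_p(\sqrt{q/n})$, which gives the stated rate. ∎
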